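# Optimal Error Estimates for Physics-Informed Neural Networks in Joint Source and Parameter Estimation from Point Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Anague, Hosseini, Karambal and Ngnotchouye estimated the error of physics-informed neural networks (PINNs) for source inversion in an advection-diffusion equation (ADE) with known coefficients. They left open the case in which the velocity and the diffusion are learned as well. We prove such estimates for unknown real-analytic coefficients, using time series at finitely many sensors in an arbitrarily small region.

Let $\varepsilon$ collect the training error, the quadrature error and the noise, let $h$ be the sensor spacing, and put $\rho=h+1/\log(e+1/\varepsilon)$. A source with $s$ derivatives is recovered with error $O(\rho^s)$, and the solution with error $O(\rho^{s+2})$. These rates hold even when the coefficients are not identifiable, and they cannot be improved even when the coefficients are known. For nondegenerate sources the coefficient error is $O(\varepsilon^\theta+e^{-c/h})$. Coefficients in a finite-dimensional family are determined by a fixed finite set of sensors, although the source need not be. With one additional global snapshot, all errors in the finite-dimensional case are linear in the residuals.

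**Keywords:** source inversion, physics-informed neural networks, joint recovery, conditional stability.

## 1 Introduction

In atmospheric dispersion, emissions are inferred from a few concentration records, while the wind and the diffusivity are themselves uncertain. Anague et al. [1] train networks for the concentration $u$, the source $f$, the velocity $V$ and the diffusion $D$ against a single PINN loss. Their main theorem assumes that $V$ and $D$ are known, and has the form

$$
\|f^*-f\|_{L^2}+\|u^*-u\|_{C([0,T];L^2)}\le C\big(\text{training error}+C_q^{1/2}N^{-\beta/2}+\text{noise}\big). \tag{1}
$$

Its constant may depend on the trained networks. Its proof measures the data misfit in $H^2(\Omega)$, and so uses a snapshot on the whole domain. The authors pose conditional stability for joint recovery from sparse observations as an open problem.

We solve this problem for stationary analytic coefficients, and deduce error estimates for the ordinary mean-square loss with point sensors.

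### 1.1 Main contributions

- We bound the errors in the source and the solution when the coefficients are unknown analytic functions. The constants are uniform over the admissible class, and no nondegeneracy is assumed (Theorems 1(a) and 2).
- We bound the coefficient error under a condition that holds for an open dense set of sources. For finite-dimensional families, this error tends to zero with a fixed finite set of sensors (Theorems 1(b), 1(c) and 2).
- With a global snapshot, we extend the linear rate (1) to unknown coefficients in finite-dimensional smooth families (Theorem 3).
- We show that the rates for $f$ and $u$ are optimal in $\varepsilon$ and in $h$. We also show that uniqueness fails if the unknown coefficients are merely smooth (Theorem 4).

### 1.2 Related work

Deriving PINN error bounds from conditional stability is the method of Mishra and Molinaro [2]. For known coefficients, Lipschitz stability with a global snapshot is due to Imanuvilov and Yamamoto [3]. Hu et al. [4] give a perturbed version and finite element estimates. Zhang and Li [5] study PINNs for the heat equation with two local snapshots. For those data and $s=2$, Yang and Yuan [6] obtain the logarithmic exponents $1$ for $f$ and $2$ for $u$. Time series give the exponents $2$ and $4$.

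For a known heat operator observed on an open set, sharp logarithmic rates go back, in dual form, to Fernández-Cara and Zuazua [7]; see also Phung [8]. The new point here is that these rates survive unknown coefficients and point sensors.

Since $\partial_tu$ has initial value $f$, our problem is related to the joint recovery of coefficients and an initial state. Yamamoto and Zou [9] treat a potential, using a global snapshot. Uniqueness from passive data is known in one dimension [10, 11], on manifolds under spectral or generic assumptions [12], and under order or structural assumptions [13]. We know of no earlier stability estimate for unknown diffusion, drift and distributed source from finitely many interior sensors in several dimensions.

We borrow several ideas. Lifting parabolic solutions to elliptic ones is classical [14]. Analytic bounds of size $e^{C/t}$ were combined with propagation of smallness in [15]. The sampling inequality comes from [16, 17]. Reading spectral data from a time trace is standard in [10–12], and Appendix D makes this step quantitative.

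### 1.3 Outline

Section 2 fixes the model and the loss, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices and do not use the theorems of [1].

## 2 Problem setup

### 2.1 The ADE and the admissible unknowns

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain. Put $Q=\Omega\times(0,T)$ and write $\|\cdot\|$ for the norm of $L^2(\Omega)$. For a real triple $\gamma=(D,V,q)$ of functions of $x$, let

$$A_\gamma w=-\nabla\cdot(D\nabla w)+V\cdot\nabla w+qw,\qquad |\gamma|=\|\gamma\|_{C^1(\overline\Omega)}.$$

The error analysis of [1] has $q=0$, and the conservative ADE has $q=\nabla\cdot V$. For real $f\in L^2(\Omega)$, let $u=u[\gamma,f]$ solve

$$\partial_tu+A_\gamma u=f(x)\ \text{ in }Q,\qquad \partial_nu=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=0. \tag{2}$$

Thus $v:=\partial_tu=e^{-tA_\gamma}f$.

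The coefficients belong to a set $\Gamma$ that is bounded in every $C^l(\overline\Omega)$, with $D\ge1/M$ throughout. We consider three kinds of set.

- $\Gamma$ is **analytic** if, for some $r>0$, its elements extend holomorphically to $\{z\in\mathbb C^d:\operatorname{dist}(z,\Omega)<r\}$ with modulus at most $M$. Tanh networks of fixed architecture with bounded weights have such extensions.
- $\Gamma$ is **parametric** if $E=\operatorname{span}(\Gamma-\Gamma)$ has finite dimension.
- $\Gamma$ is a **singleton** if the coefficients are known, as in [1].

Fix $s>0$ and an integer $k>s/2$. A pair $(\gamma,f)$ is **admissible** if $\gamma\in\Gamma$ and

$$\|f\|\le M,\qquad \|A_\gamma^ke^{-tA_\gamma}f\|\le Mt^{s/2-k}\quad(0<t\le1). \tag{3}$$

For $s\le1$, a bound on $\|f\|_{H^s(\Omega)}$ implies (3) for some $M$. The same holds for every $s$ if $f$ is supported in a fixed compact subset of $\Omega$ (Appendix A).

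### 2.2 Sensors

Let $\omega$ be an open cube of side at most $1$ with $\overline\omega\subset\Omega$, and let $Q_\omega=\omega\times(0,T)$. The sensors $x_1,\dots,x_m\in\omega$ have weights $w_j>0$ with $\sum_jw_j\le1$.

The sensors have **resolution** $h$, where $h$ is at most the side of $\omega$, if every open parallel subcube of $\omega$ of side $\ell\ge h$ carries weight at least $(\ell/2)^d$. For example, one may place a sensor anywhere in each cell of a grid of mesh $h/4$ and weight it by the cell volume. We measure data by

$$\|g\|_X^2=\sum_jw_j\Big(\int_0^T|g(x_j,t)|\,dt\Big)^2 .$$

### 2.3 PINNs

Let $u^*\in C^3(\overline Q)$, $f^*$ and $\gamma^*$ be the trained networks. They need not minimize the loss. Their residuals are

$$\mathcal R_{int}=\partial_tu^*+A_{\gamma^*}u^*-f^*,\qquad \mathcal R_{bc}=\partial_nu^*,\qquad \mathcal R_{ic}=u^*(\cdot,0).$$

Let $\mathcal E_{int}^2$, $\mathcal E_{bc}^2$ and $\mathcal E_{ic}^2$ be quadrature sums for their squared $L^2$ norms. Given measurements $z_{ji}$ at times $t_i$ with quadrature weights $\tau_i>0$, define

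$$\mathcal E_z^2=\sum_{j,i}w_j\tau_i|u^*(x_j,t_i)-z_{ji}|^2,\qquad \delta^2=\sum_{j,i}w_j\tau_i|u(x_j,t_i)-z_{ji}|^2 .$$

As in [1, 2], we assume a quadrature bound. Each of the three squared residual norms, and the integral $\int_0^T\sum_jw_j|u^*-u|^2(x_j,t)\,dt$, exceeds its quadrature sum by at most $C_qN^{-\beta}$. Here $N$ refers to collocation points and measurement times, and not to sensors. The total error level is

$$\varepsilon=\mathcal E_{int}+\mathcal E_{bc}+\mathcal E_{ic}+\mathcal E_z+C_q^{1/2}N^{-\beta/2}+\delta . \tag{4}$$

## 3 Error estimate of PINNs in the joint inversion problem

### 3.1 Conditional stability

Write $Jw=(\Delta w,\nabla w,w)$. We call $(\gamma,f)$ **nondegenerate** if, at some $x_0\in\Omega$, the $d+2$ components of $t\mapsto Jv(x_0,t)$ are linearly independent on $(0,T)$. For parametric $\Gamma$, we call the pair **$E$-nondegenerate** if $A_\eta v\not\equiv0$ on $Q_\omega$ for every $\eta\in E\setminus\{0\}$.

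**Proposition 1.** *Let $\Gamma$ be analytic and $\gamma\in\Gamma$.*

1. *The nondegenerate sources form an open dense subset of $L^2(\Omega)$. If $\Gamma$ is parametric, they are $E$-nondegenerate.*
2. *If $(\gamma,f)$ is not $E$-nondegenerate, then $u[\gamma+\eta,f]=u[\gamma,f]$ for arbitrarily small $\eta\in E\setminus\{0\}$. If $\partial\Omega$ is analytic and $(\gamma,f)$ is degenerate, the same holds with $\eta\neq0$ analytic in some neighbourhood of $\overline\Omega$.*
3. *If $E$ consists of constants, every nonzero compactly supported source is $E$-nondegenerate. So is the two-Gaussian source of the two-dimensional experiments in [1].*

*Proof.* See Appendix B.

Let $K$ be a compact subset of $\Omega$. If $\Gamma$ and $\partial\Omega$ are analytic, we also allow $K=\overline\Omega$. Put

$$
\rho=h+\frac1{\log(e+1/\varepsilon)}\quad(\Gamma\text{ analytic}),\qquad
\rho=\frac1{\log(e+1/(\varepsilon+h))}\quad(\Gamma\text{ a non-analytic singleton}).
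$$

**Theorem 1.** *Let $(\gamma,f)$ and $(\gamma',f')$ be admissible, with solutions $u$ and $u'$. Suppose that the sensors have resolution $h$ and that $\|u-u'\|_X\le\varepsilon$.*

*(a) If $\Gamma$ is analytic or a singleton, then*

$$\|f'-f\|_{L^2(K)}\le C\rho^s,\qquad \|u'-u\|_{C([0,T];L^2(K))}\le C\rho^{s+2}.$$

*(b) If $\Gamma$ is analytic and $(\gamma,f)$ is nondegenerate, then*

$$|\gamma'-\gamma|\le C\big(\varepsilon^\theta+e^{-c/h}\big).$$

*(c) If $\Gamma$ is analytic and parametric and $(\gamma,f)$ is $E$-nondegenerate, there is $h_0>0$ such that, whenever $h\le h_0$,*

$$|\gamma'-\gamma|\le C\exp\big(-c\sqrt{\log(e+1/\varepsilon)}\big).$$

*In (a), $C$ depends only on $\Omega,\omega,K,T,\Gamma,M,s,k$. In (b) and (c), the positive constants may also depend on $(\gamma,f)$. No constant depends on the sensors or on $(\gamma',f')$.*

*Proof.* See Appendices C and D.

The bound in (c) has no term in $h$, so exact data at finitely many sensors determine $\gamma$. They need not determine $f$. On the unit square the Neumann Laplacian has eigenvalues of unbounded multiplicity, so some eigenfunction vanishes at any given finite set of sensors.

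### 3.2 Error estimate of PINNs in reconstructing the solution, the source and the coefficients

**Theorem 2 (main theorem).** *Let $\Gamma$ be analytic or a singleton, let $(\gamma,f)$ and $(\gamma^*,f^*)$ be admissible, and let the sensors have resolution $h$. If $\varepsilon\le1$ is given by (4), then*

$$\|f^*-f\|_{L^2(K)}\le C\rho^s,\qquad \|u^*-u\|_{C([0,T];L^2(K))}\le C\rho^{s+2}.$$

*Under the hypotheses on $\Gamma$, $(\gamma,f)$ and $h$ in Theorem 1(b) and 1(c), respectively,*

$$|\gamma^*-\gamma|\le C\big(\varepsilon^\theta+e^{-c/h}\big),\qquad |\gamma^*-\gamma|\le C\exp\big(-c\sqrt{\log(e+1/\varepsilon)}\big).$$

*The constants have the same dependence as in Theorem 1. In particular, they do not depend on the networks.*

*Proof.* See Appendix E.

For analytic $\Gamma$ and small $\varepsilon$, it follows that $O(\log^d(1/\varepsilon))$ sensors give the source error $O(\log^{-s}(1/\varepsilon))$. If $f$ and $f^*$ are supported in $K$, this is the error on all of $\Omega$.

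We now add a snapshot at a time $t_0\in(0,T)$. Assume that $u(t_0)\in H^2(\Omega)$ and put

$$
\begin{aligned}
\varepsilon_1={}&\|\mathcal R_{int}\|_{H^1(0,T;L^2(\Omega))}+\|\mathcal R_{bc}\|_{H^1(0,T;L^2(\partial\Omega))}+\|\mathcal R_{ic}\|\\
&+\|u^*-u\|_{L^2(Q_\omega)}+\|(u^*-u)(t_0)\|_{H^2(\Omega)}.
\end{aligned}
$$

This is at most the sum of the training errors, quadrature errors and noise levels in these norms.

**Theorem 3.** *Let $\Gamma$ be parametric, not necessarily analytic. Let $\gamma,\gamma^*\in\Gamma$, let $\|f\|,\|f^*\|\le M$, and let $(\gamma,f)$ be $E$-nondegenerate. Then, with $C$ independent of the networks,*

$$\|f^*-f\|+\|u^*-u\|_{C([0,T];L^2(\Omega))}+|\gamma^*-\gamma|\le C\varepsilon_1 .$$

*Proof.* See Appendix E.

For a singleton, $E$-nondegeneracy is vacuous. We then recover the linear rate of [1], with the misfit on $Q_\omega$ included and with weaker norms on $\mathcal R_{bc}$ and $\mathcal R_{ic}$ than its proof uses.

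### 3.3 Optimality

Let $\gamma_0=(1,0,0)$, so that $A_{\gamma_0}=-\Delta$.

**Theorem 4.** *Suppose that $\gamma_0\in\Gamma$ and that $K$ contains a ball disjoint from $\overline\omega$.*

*(a) For every small $\varepsilon$ there is an admissible pair $(\gamma_0,f)$ with $\sup_{Q_\omega}|u|\le\varepsilon$ and*

$$\|f\|_{L^2(K)}\ge c\log^{-s}(1/\varepsilon),\qquad \|u(T)\|_{L^2(K)}\ge c\log^{-s-2}(1/\varepsilon).$$

*(b) Let $\Omega=(0,1)^d$, with $\omega$ parallel to it. For arbitrarily small $h$ there are sensors of resolution $h$ and an admissible pair $(\gamma_0,f)$ with*

$$\|u\|_X=0,\qquad \|f\|_{L^2(K)}\ge ch^s,\qquad \|u(T)\|_{L^2(K)}\ge ch^{s+2}.$$

*(c) There are an arbitrarily small $V'\in C_c^\infty(\Omega)^d$ and sources $f,f'$ that differ on $K$ such that $u[\gamma_0,f]=u[(1,V',0),f']$ on $Q_\omega$. Both pairs satisfy (3).*

*Proof.* See Appendix F.

In (a) and (b), the networks $u^*=0$ and $f^*=0$ have zero training error for the data $z=0$. Hence the exponents $s$ and $s+2$ in Theorem 2 are optimal. In particular, (1) cannot hold with a uniform constant for local data alone.

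## 4 Conclusion

Learning analytic coefficients together with the source costs nothing in the worst-case rates for the source and the solution. For nondegenerate sources, the coefficients converge faster than any power of the logarithm. This is consistent with the constant-coefficient experiments of [1], where a few pointwise sensors give accurate velocities.

Our bounds are a posteriori and do not assert that training makes $\varepsilon$ small. On a Lipschitz domain, the bounds for $f$ and $u$ in Theorem 2 are interior bounds. The threshold $h_0$ is not explicit, and we do not claim that the coefficient rates are optimal. Time-dependent coefficients are not covered.

## References

1. B. Anague, B. Hosseini, I. Karambal, J. M. Ngnotchouye. Physics-informed neural networks for joint source and parameter estimation in advection-diffusion equations. arXiv:2512.07755.
2. S. Mishra, R. Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating a class of inverse problems for PDEs. *IMA J. Numer. Anal.* 42 (2022).
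3. O. Imanuvilov, M. Yamamoto. Lipschitz stability in inverse parabolic problems by the Carleman estimate. *Inverse Problems* 14 (1998).
4. T. Hu, X. Huang, B. Jin, Q. Quan, Z. Zhou. Conditional stability and numerical reconstruction of a parabolic inverse source problem using Carleman estimates. arXiv:2508.15406.
5. X. Zhang, Z. Li. Convergence analysis of a PINNs-based approach to the inverse source problem of the heat equation with local measurements. *J. Comput. Appl. Math.* (2025), 117077.
6. Z. Yang, G. Yuan. Conditional logarithmic stability for an inverse heat source problem from two local measurements. arXiv:2612.32065.
7. E. Fernández-Cara, E. Zuazua. The cost of approximate controllability for heat equations: the linear case. *Adv. Differential Equations* 5 (2000).
8. K. D. Phung. Note on the cost of the approximate controllability for the heat equation with potential. *J. Math. Anal. Appl.* 295 (2004).
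9. M. Yamamoto, J. Zou. Simultaneous reconstruction of the initial temperature and heat radiative coefficient. *Inverse Problems* 17 (2001).
10. A. Feizmohammadi. Reconstruction of 1-D evolution equations and their initial data from one passive measurement. arXiv:2501.10590.
11. A. Feizmohammadi, Y. Kian. Recovery of Sturm-Liouville operators from partial boundary spectral data and applications. arXiv:2509.04289.
12. A. Feizmohammadi, K. Krupchyk. Inverse spectral problems with sparse data and applications to passive imaging on manifolds. arXiv:2507.22723.
13. Y. Liu, H. Wu. Recovery of the initial state and coefficients from a single passive heat trace. arXiv:2612.40573.
14. F.-H. Lin. A uniqueness theorem for parabolic equations. *Comm. Pure Appl. Math.* 43 (1990).
15. J. Apraiz, L. Escauriaza, G. Wang, C. Zhang. Observability inequalities and measurable sets. *J. Eur. Math. Soc.* 16 (2014).
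16. W. R. Madych, S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *J. Approx. Theory* 70 (1992).
17. Y. Yomdin. Remez-type inequality for discrete sets. *Israel J. Math.* 186 (2011).
18. C. B. Morrey. *Multiple Integrals in the Calculus of Variations.* Springer, 1966.
19. J. Le Rousseau, G. Lebeau. On Carleman estimates for elliptic and parabolic operators. Applications to unique continuation and control of parabolic equations. *ESAIM Control Optim. Calc. Var.* 18 (2012).
20. S. Vessella. A continuous dependence result in the analytic continuation problem. *Forum Math.* 11 (1999).
21. N. Dunford, J. T. Schwartz. *Linear Operators, Part II.* Interscience, 1963.

## Appendix A. Auxiliary estimates

Constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line. We write $A=A_\gamma$, $A'=A_{\gamma'}$, $\eta=\gamma'-\gamma$, $U=u-u'$ and $F=\partial_tU=v-v'$. Then

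$$(\partial_t+A')F=A_\eta v=-\eta_D\Delta v+(\eta_V-\nabla\eta_D)\cdot\nabla v+\eta_qv. \tag{5}$$

We use five published facts.

**(F1) Analytic regularity** [18, Ch. 6]. Let $W$ solve a homogeneous second-order elliptic equation with real-analytic coefficients. Then $W$ extends holomorphically to a neighbourhood of any compact subset, with modulus at most $C\|W\|_{L^2}$. This also holds up to an analytic part of the boundary on which $\partial_nW=0$. The neighbourhood and $C$ depend only on the geometry, the ellipticity and the analytic bounds of the coefficients.

**(F2) Elliptic propagation of smallness** [19]. Let $W$ solve such an equation, with smooth real coefficients, in a bounded connected open set $O$. If $O_0\subset O$ is open and nonempty and $O_1\Subset O$, then
$$\|W\|_{L^2(O_1)}\le C\|W\|_{L^2(O)}^{1-\theta}\|W\|_{L^2(O_0)}^\theta.$$

**(F3) Analytic propagation of smallness** [20]. Let $g$ be holomorphic, with $|g|\le B$, in a fixed complex neighbourhood of a connected compact set $K'\subset\mathbb R^d$ that contains a cube $\omega_0$. Then $\sup_{K'}|g|\le CB^{1-\theta}(\sup_{\omega_0}|g|)^\theta$.

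**(F4) Sampling** [16, Lemma 1]; see also [17]. There is an integer $a=a(d)$ with the following property. Divide a cube $\omega_0$ into $(an)^d$ congruent cells, and let $Y$ contain a point of each. Then $\sup_{\omega_0}|P|\le e^{an}\max_Y|P|$ for all polynomials $P$ of degree less than $n$.

**(F5) Carleman's resolvent inequality** [21, §XI.9]. If an operator $B$ lies in a Schatten class, there is a scalar function $\Theta\not\equiv0$ such that $\Theta(z)$ and $\Theta(z)(I+zB)^{-1}$ are entire of finite order.

**The semigroup.** The domain $\mathcal D$ of $A$ is that of the Neumann Laplacian, as one sees by dividing test functions by $D$. For $|\phi|<\pi/2$, the form $\mathfrak a$ of $A$ satisfies

$$\operatorname{Re}\big(e^{i\phi}\mathfrak a(w,w)\big)\ge\frac{\cos\phi}M\|\nabla w\|^2-C\|\nabla w\|\|w\|-C\|w\|^2\ge-\frac C{\cos\phi}\|w\|^2 .$$

Hence $e^{-zA}$ is holomorphic for $\operatorname{Re}z>0$, and uniformly on $\Gamma$,

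$$\|e^{-zA}\|\le\exp\big(C|z|^2/\operatorname{Re}z\big). \tag{6}$$

Cauchy's estimates give $\|A^je^{-tA}\|\le C_jt^{-j}$ for bounded $t$. We have $Au(z)=f-v(z)$, and $H^2\subset C^{1/2}$ and $H^{7/4}\subset C^0$ because $d\le3$. Interior regularity and interpolation therefore give

$$\|u(z)\|_{C^{1/2}(\overline\omega)}\le C\|f\|,\qquad \|e^{-tA}g\|_{C(\overline\omega)}\le Ct^{-7/8}\|g\|, \tag{7}$$

for bounded $t>0$ and bounded $z$ with $|\arg z|\le\pi/3$. We also use the standard energy estimate for the weak problem $\partial_t\xi+A\xi=b$:

$$\|\xi\|_{C([0,T];L^2)}+\|\xi\|_{L^2(0,T;H^1)}+\|\partial_t\xi\|_{L^2(0,T;(H^1)')}\le C\big(\|\xi(0)\|+\|b\|_{L^2(0,T;(H^1)')}\big). \tag{8}$$

The examples after (3) follow by interpolation. Indeed, $\|A^ke^{-tA}f\|$ is at most $Ct^{-k}\|f\|$, at most $Ct^{1/2-k}\|f\|_{H^1}$, and, for compactly supported $f$, at most $C\|f\|_{H^{2k}}$.

**Lemma A.1.** *Let $H$ be holomorphic with values in a Banach space.*

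*(a) Suppose that $\|H\|\le1$ on a domain $O\subset\mathbb C$ containing a compact interval $I$ and a compact set $O'$. Then $\sup_{O'}\|H^{(j)}\|\le C(\int_I\|H\|)^\theta$, where $C$ and $\theta$ depend only on $O,O',I,j$.*

*(b) Suppose that $\|H\|\le1$ on the disc $|z-\tau|<\tau$, and $\|H\|\le e^{-\lambda}$ on $[\tau,3\tau/2]$ with $\lambda\ge0$. Then $\|H(\sigma)\|\le e^{-c\lambda\sigma/\tau}$ for $0<\sigma\le\tau$, with an absolute constant $c$.*

*Proof.* The function $\log\|H\|$ is subharmonic, so the two-constants theorem applies.

In (a), $H$ is uniformly Lipschitz on $I$, so $\sup_I\|H\|\le C(\int_I\|H\|)^{1/2}$. Apply the two-constants theorem in $O\setminus I$, and then Cauchy's estimates.

In (b), scale to $\tau=1$. The harmonic measure of the slit $[1,3/2]$ in the disc is positive and continuous on $(0,1]$. By Hopf's lemma at $0$, it is at least $c\sigma$ at $\sigma$. ∎

Apply (a) to $\zeta\mapsto U(t\zeta)$ on $|\zeta-1|<3/4$, with $I=[1/2,3/2]$. By (7),

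$$\sup_{|z-t|\le t/2}\|F(z)\|_\bullet\le Ct^{-2}\Big(\int_0^T\|U\|_\bullet\Big)^\theta\qquad(0<t\le T/2), \tag{9}$$

where $\|\cdot\|_\bullet$ is either the modulus at a point of $\omega$ or the norm of $L^2(\omega)$.

**Lemma A.2.** *Let $v=e^{-tA}f$ and $0<t\le T$. The function*

$$W(x,y)=\sum_{j\ge0}\frac{y^{2j}}{(2j)!}A^jv(x,t)$$

*solves $-\partial_y^2W+AW=0$ in $\Omega\times(-1,1)$, with $\partial_nW=0$ on the lateral boundary and $W(\cdot,0)=v(t)$. For every open $O\subset\Omega$ and $|y|\le1$,*

$$\|W(\cdot,y)\|_{L^2(O)}\le e^{2/t}\sup_{|z-t|\le t/2}\|v(z)\|_{L^2(O)}. \tag{10}$$

*If $\Gamma$ is analytic, $v(t)$ extends holomorphically to a neighbourhood of $K$ independent of $t,\gamma,f$, with modulus at most $Ce^{2/t}\|f\|$. In that case $v$ is also jointly analytic on $\Omega\times(0,\infty)$.*

*Proof.* We have $A^jv=(-\partial_t)^jv$. Cauchy's estimates bound its $L^2(O)$ norm by $j!(2/t)^j$ times the supremum in (10). Since $j!/(2j)!\le1/j!$, this proves (10) and convergence in $\mathcal D$. Termwise differentiation gives the equation.

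The holomorphic extension follows from (6), (10) and (F1). Joint analyticity follows by writing $v(z)=e^{-tA}v(z-t)$ for small $t$. ∎

**Lemma A.3.** *If $\|f\|,\|f'\|\le M$ and the sensors have resolution $h$, then*

$$\|U\|_{L^1(Q_\omega)}\le C\big(\|U\|_X+h^{1/2}\big). \tag{11}$$

*If $\Gamma$ is parametric and $(\gamma,f)$ is $E$-nondegenerate, then*

$$|\eta|\le C\|U\|_{L^1(Q_\omega)}. \tag{12}$$

*Proof.* By (7), the function $I(x)=\int_0^T|U(x,t)|\,dt$ is bounded in $C^{1/2}(\overline\omega)$. Divide $\omega$ into congruent cubes $B$ of side between $h$ and $2h$. Each has weight at least $2^{-d}|B|$, so

$$\int_BI^2\le C\sum_{x_j\in B}w_jI(x_j)^2+Ch|B|.$$

Summing over $B$ gives (11).

The map $\eta\mapsto A_\eta v|_{Q_\omega}$ is injective on the finite-dimensional space $E$. Hence there are finitely many $\varphi_i\in C_c^\infty(Q_\omega)$ with $|\eta|\le C\max_i|\int\varphi_iA_\eta v|$ on $E$. By (5), $A_\eta v=(\partial_t+A')\partial_tU$. Moving all derivatives onto $\varphi_i$ gives (12). ∎

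## Appendix B. Proof of Proposition 1

**Part 1.** Nondegeneracy means that some determinant $\det[Jv(x_0,t_i)]_{i=1}^{d+2}$ is nonzero. Each such determinant is a continuous polynomial in $f\in L^2(\Omega)$. Openness follows, and density follows once we have one example.

Fix $x_0$, taken as the origin. For $f\in C_c^\infty(\Omega)$ put $\alpha_j=A^jf(0)$ and $\beta_j=\nabla A^jf(0)$. Any finite list of these values can be prescribed. Indeed, on the polynomials $|x|^{2j}$ and $x_i|x|^{2j}$, ordered by degree and cut off away from $0$, the resulting system is triangular with nonzero diagonal.

Take $\alpha_1=1$, let $\beta_2,\dots,\beta_{d+1}$ be a basis of $\mathbb R^d$, and let all other values with $j\le d+2$ vanish. The vectors $(\alpha_{j+1},\beta_j,\alpha_j)$, $0\le j\le d+1$, are then independent. They are the images, under one invertible matrix, of

$$J(A^jf)(0)=(-\partial_t)^jJv(0,t)\big|_{t=0}.$$

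So this source is nondegenerate.

Now let $(\gamma,f)$ be nondegenerate and $A_\eta v=0$ on $Q_\omega$. By analyticity, $A_\eta v=0$ on $\Omega\times(0,\infty)$. The nonzero determinant and (5) force $\eta=0$ near $x_0$, hence everywhere.

**Part 2.** Suppose that $A_\eta v=0$ on $Q$. The domain $\mathcal D$ does not depend on the coefficients, so $v=e^{-tA_{\gamma+\sigma\eta}}f$ for all small $\sigma$. With analyticity, this proves the first assertion.

For the second, let $\nu\le d+1$ be the largest rank of the matrices $[Jv(x,t_i)]_i$. Take a $\nu\times\nu$ minor that is not identically zero in $x$. Border it by one more row and by the column $Jv(x,t)$. The bordered determinant vanishes identically. Expanding it along the last column gives $P(x)\cdot Jv(x,t)=0$, where $P\not\equiv0$ is analytic near $\overline\Omega$ by Lemma A.2. By (5), this relation has the form $A_\eta v=0$.

**Part 3.** If $A_\eta v=0$ on $Q_\omega$, analyticity and the limit $t\to0$ give $A_\eta f=0$ in $\Omega$ in the sense of distributions. For compactly supported $f\ne0$, the Fourier transform gives $\eta=0$.

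For $f=g_1(x_1)+g_2(x_2)$ with Gaussians $g_i$, the equation extends to $\mathbb R^2$. Let each variable in turn tend to infinity, and use the linear independence of $g_i,g_i',g_i''$. ∎

## Appendix C. Proof of Theorem 1(a) and (b)

Put $L=1/\rho$. All errors are bounded a priori, so we may assume that $L$ is large. We enlarge $K$ so that it is connected and contains $\overline\omega$.

**Step 1: continuation in space.** We prove that

$$\|F(t)\|_{L^2(K)}\le Ce^{C/t-cL}\qquad(0<t\le T/2). \tag{13}$$

*Analytic case.* Here $h\le1/L$ and $\varepsilon\le2e^{-L}$. By Lemma A.2, $F(t)$ is holomorphic in a fixed neighbourhood of $K$ and bounded there by $B=Ce^{2/t}$.

Fix a small parallel subcube $\omega_0\subset\omega$. If it is small enough, then for every $n\ge1$ the Taylor polynomial of $F(t)$ of degree less than $n$ at its centre has error at most $Be^{-(a+1)n}$ on $\omega_0$. For $Y$ as in (F4), it follows that

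$$\sup_{\omega_0}|F(t)|\le e^{an}\max_Y|F(t)|+2Be^{-n}.$$

Take $n=\lfloor\kappa L\rfloor$ with $\kappa$ small. The cells in (F4) then have side at least $h$, and so weight at least $cn^{-d}$. Each therefore contains a sensor with

$$\int_0^T|U(x_j,t)|\,dt\le Cn^{d/2}\varepsilon\le Ce^{-L/2}.$$

Let $Y$ consist of these sensors. By (9), $\max_Y|F(t)|\le Ct^{-2}e^{-\theta L/2}$. Requiring also $a\kappa\le\theta/4$ gives $\sup_{\omega_0}|F(t)|\le Ce^{C/t-cL}$. Now (F3) yields (13).

*Singleton case.* Here $\varepsilon+h\le2e^{-L}$. Since $U$ is bounded on $Q_\omega$, (11) gives $\int_0^T\|U\|_{L^2(\omega)}\le Ce^{-cL}$. Let $W$ be the lifting of $F=e^{-tA}(f-f')$ in Lemma A.2. By (9) and (10),

$$\|W\|_{L^2(\omega\times(-1,1))}\le Ce^{C/t-cL},\qquad \|W\|_{L^2(\Omega\times(-1,1))}\le Ce^{2/t}.$$

Then (F2) and interior regularity near $K\times\{0\}$ yield (13).

**Step 2: times larger than $C/L$.** Let $\tau=C_1/L$. For $C_1$ large, (13) gives $\|F(t)\|_{L^2(K)}\le Ce^{-cL}$ on $[\tau/2,T/2]$. We may assume that $\tau\le\min(1,T/8)$.

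Apply Lemma A.1(a) to $F$, rescaled as in (9) about each $t\in[\tau,T/4]$, and once more on a fixed neighbourhood of $[T/4,T]$. The rescaling produces powers of $1/t\le L$, which the exponential absorbs. For large $L$ we obtain

$$\|F^{(j)}(t)\|_{L^2(K)}\le e^{-cL}\qquad(\tau\le t\le T,\ 0\le j\le k). \tag{14}$$

**Step 3: from time $1/L$ down to time $1/L^2$.** For $0<\sigma\le\tau/2$ consider

$$F^{(k)}(\sigma+z)=(-1)^k\big(e^{-zA}A^ke^{-\sigma A}f-e^{-zA'}A'^ke^{-\sigma A'}f'\big).$$

On the disc $|z-\tau|<\tau$ we have $|z|^2<2\tau\operatorname{Re}z$. By (3) and (6), the $L^2(K)$ norm of this function is at most $B=C\sigma^{s/2-k}$ there, and we may take $B\ge1$. On $[\tau,3\tau/2]$ it is at most $Be^{-cL}$, by (14).

Apply Lemma A.1(b) at $z=\sigma$, and rename $2\sigma$ as $\sigma$. Since $L/\tau=L^2/C_1$,

$$\|F^{(k)}(\sigma)\|_{L^2(K)}\le C\sigma^{s/2-k}e^{-cL^2\sigma}\qquad(0<\sigma\le\tau).$$

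Taylor's formula at $\tau$, together with (14), gives

$$\|F(t)\|_{L^2(K)}\le Ce^{-cL}+C\int_t^\tau\sigma^{s/2-1}e^{-cL^2\sigma}\,d\sigma\qquad(0<t\le\tau).$$

Letting $t\to0$ gives $\|f-f'\|_{L^2(K)}\le CL^{-s}$. Integrating in $t$ and using (14) on $[\tau,T]$ gives

$$\sup_{t\le T}\|U(t)\|_{L^2(K)}\le\int_0^T\|F\|_{L^2(K)}\le Ce^{-cL}+C\int_0^\infty\sigma^{s/2}e^{-cL^2\sigma}\,d\sigma\le CL^{-s-2}.$$

This proves (a).

**Step 4: the coefficients.** Choose times $t_i\in(0,T)$ and a closed cube $\omega_1\subset\Omega$ about $x_0$ on which $|\det[Jv(x,t_i)]|\ge c$. Take $K\supset\omega_1$.

By (14), $F(t_i)$ and $\partial_tF(t_i)$ are $O(e^{-cL})$ in $L^2(\omega_1)$. Interior regularity bounds $F(t_i)$ in $H^4(\omega_1)$. By interpolation, the left side of (5) at time $t_i$ is $O(e^{-cL})$ in $L^2(\omega_1)$. Solving the resulting $d+2$ linear equations gives the same bound for $\eta_D$, $\eta_V-\nabla\eta_D$ and $\eta_q$.

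Interpolation with the bounds on $\Gamma$ gives $\sup_{\omega_1}|\eta(x)|\le Ce^{-cL}$. By (F3) on $\overline\Omega$ and one more interpolation, $|\eta|\le Ce^{-cL}$. Since $L\ge\frac12\min\{1/h,\log(e+1/\varepsilon)\}$, this proves (b). ∎

## Appendix D. Proof of Theorem 1(c)

We show that finitely many modes of $v$ determine $\gamma$, that finitely many sensors see these modes, and that the modes can be extracted from the data.

**Step 1: finitely many modes are nondegenerate.** For $\|w\|=1$ we have $\operatorname{Re}\mathfrak a(w,w)\ge c\|\nabla w\|^2-C$ and $|\operatorname{Im}\mathfrak a(w,w)|\le C\|\nabla w\|$. So the numerical range of $A$ lies in a parabola

$$\mathcal P=\{\lambda:\operatorname{Re}\lambda\ge c|\operatorname{Im}\lambda|^2-C\},\qquad\text{and}\qquad \|(\lambda-A)^{-1}\|\le1/\operatorname{dist}(\lambda,\mathcal P).$$

The same parabola serves for all nearby coefficients. The resolvent maps into $H^1(\Omega)$, so it belongs to a Schatten class.

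Let $\Lambda>0$ not be the real part of an eigenvalue. Let $\Pi_\Lambda$ be the finite-rank Riesz projection for the eigenvalues with real part less than $\Lambda$, and put

$$E_\Lambda=\{\eta\in E: A_\eta\Pi_\Lambda v=0\text{ on }\Omega\times(0,\infty)\}.$$

These spaces decrease as $\Lambda$ increases, because the functions $t^je^{-\lambda t}$ are linearly independent. We claim that their intersection is $\{0\}$.

Let $\eta$ lie in the intersection, and let $\psi$ be the formal transpose of $A_\eta$ applied to some $\varphi\in C_c^\infty(\Omega)$. The Laplace transform of $\int_\Omega\psi v(t)$ is

$$g(\lambda)=\int_\Omega\psi\,(\lambda+A)^{-1}f .$$

The part $\Pi_\Lambda f$ contributes nothing to $g$, so $g$ is holomorphic for $\operatorname{Re}\lambda>-\Lambda$. This holds for every $\Lambda$, so $g$ is entire. By (F5), $g$ is a quotient of entire functions of finite order, and hence has finite order.

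Outside any sector about the negative real axis, $g(\lambda)=O(1/|\lambda|)$. The Phragmén–Lindelöf theorem in a narrow such sector, followed by Liouville's theorem, gives $g=0$. Thus $A_\eta v=0$, and $\eta=0$ by hypothesis.

Since $\dim E<\infty$, we can fix $\Lambda$ with $E_\Lambda=\{0\}$. Write $\Pi=\Pi_\Lambda$ and $Z=\operatorname{Ran}\Pi$.

**Step 2: perturbation of these modes.** Choose $b>0$ such that no eigenvalue satisfies $|\operatorname{Re}\lambda-\Lambda|\le b$. Let $S=\{|\operatorname{Im}\lambda|\le\operatorname{Re}\lambda+C_2\}$ contain the $1$-neighbourhood of $\mathcal P$. Put

$$S_-=S\cap\{\operatorname{Re}\lambda\le\Lambda-b\},\qquad S_+=S\cap\{\operatorname{Re}\lambda\ge\Lambda+b\}.$$

Outside the interiors of $S_\pm$, the resolvent of $A$ is uniformly bounded from $L^2$ to $\mathcal D$. Also $\|A_\eta\|_{\mathcal D\to L^2}\le C|\eta|$. By a Neumann series, for $\eta\in E$ with $|\eta|\le\eta_0$, the resolvent of $A'=A_{\gamma+\eta}$ is uniformly bounded on the same set and analytic in $\eta$.

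Let $\Pi'$ be the Riesz projection of $A'$ for the compact set $S_-$. For small $\eta_0$ it maps $Z$ bijectively onto $\operatorname{Ran}\Pi'$. Integration over $\partial S_+$, followed by (7), gives

$$\|e^{-tA'}(I-\Pi')\|_{L^2\to C(\overline\omega)}\le Ce^{-(\Lambda+b)t}\qquad(t\ge2). \tag{15}$$

**Step 3: finitely many sensors see the modes.** For $g\in Z$ put $\Phi(\eta)g=e^{-tA'}\Pi'g$. As an element of $C^1([0,1];\mathcal D)$, this is linear in $g$ and analytic in $\eta$. Let $g_0=\Pi f$, and choose $g'\in Z$ with $\Pi'g'=\Pi'f'$. The low-frequency parts of $v$ and $v'$ are $p=\Phi(0)g_0$ and $p'=\Phi(\eta)g'$. They satisfy

$$p'-p=\Psi(\eta,g'-g_0)+O\big(|\eta|\,(|\eta|+\|g'-g_0\|)\big),\qquad \Psi(\eta,g):=(d\Phi(0)\eta)g_0+\Phi(0)g. \tag{16}$$

The real-linear map $\Psi:E\times Z\to C(\overline\omega\times[0,1])$ is injective. To see this, differentiate the equation $(\partial_t+A')\Phi(\eta)g=0$ to obtain $(\partial_t+A)\Psi(\eta,g)=-A_\eta p$. If $\Psi(\eta,g)$ vanishes on $\omega\times[0,1]$, then so does $A_\eta p$. By analyticity, $\eta\in E_\Lambda=\{0\}$. Then $e^{-tA}g$ vanishes on $\omega\times[0,1]$, and analyticity gives $g=0$.

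By finite dimensionality, $\sup|\Psi(\eta,g)|\ge c(|\eta|+\|g\|)$. Moreover, the $C^{1/2}$ norm of $\Psi(\eta,g)$ in $x$ is at most $C(|\eta|+\|g\|)$.

Divide $\omega$ into congruent cubes of side between $h_0$ and $2h_0$, and let $Y$ contain a point of each. For all small $h_0$, the lower bound holds on $Y\times[0,1]$ with constant $c/2$. After decreasing $\eta_0$, independently of $h_0$, we can absorb the remainder in (16):

$$|\eta|\le C\max_{Y\times[0,1]}|p-p'|\qquad\text{if }|\eta|\le\eta_0. \tag{17}$$

By Lemma A.3, $|\eta|\le C(\varepsilon+h_0^{1/2})$. Fix $h_0$ so small that this is at most $\eta_0$ for all small $\varepsilon$. The theorem is trivial for the remaining $\varepsilon$. Each cube has weight at least $(h_0/2)^d$, so we can choose $Y$ among the sensors with

$$\int_0^T|U(x,t)|\,dt\le C\varepsilon\qquad(x\in Y).$$

**Step 4: extraction of the modes.** Fix $x\in Y$. By (7) and Lemma A.1(a), $|F(x,t)|\le C\varepsilon^\theta$ for $2\le t\le3$. For $R\ge3$ and $\operatorname{Re}\zeta>0$ put

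$$H(\zeta)=F(x,1+z),\qquad \frac1z=\zeta+\frac1{2R}.$$

Then $|z|^2/\operatorname{Re}z\le2R$, so $|H|\le Ce^{CR}$ by (6) and (7). If $\zeta\in[1/2,3/4]$, then $z\in[1,2]$. If $z\in[R-1,R]$, then $\zeta\in[1/(2R),1/2]$. Lemma A.1(b) with $\tau=1/2$ therefore gives $|F(x,t)|\le Ce^{CR}\varepsilon^{c/R}$ on $[R,R+1]$.

By (15), applied to both $A$ and $A'$, the function $y(t)=(p-p')(x,t)$ satisfies

$$\max_{[R,R+1]}|y|\le Ce^{CR}\varepsilon^{c/R}+Ce^{-(\Lambda+b)R}.$$

It also solves $P(-d/dt)y=0$, where $P$ is the product of the characteristic polynomials of $A|_Z$ and $A'|_{\operatorname{Ran}\Pi'}$. This polynomial is monic of degree $2\dim Z$ with roots in $S_-$, so it ranges over a compact family.

By compactness, the Cauchy data of $y$ at $R$ are bounded by $C\max_{[R,R+1]}|y|$. The backward flow of the equation over a time $\sigma$ has norm at most $Ce^{\Lambda\sigma}$. This follows from Cauchy's formula for the companion matrix, on a fixed contour in $\{\operatorname{Re}\lambda\le\Lambda\}$ that surrounds $S_-$. Hence

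$$\max_{[0,1]}|y|\le Ce^{CR}\varepsilon^{c/R}+Ce^{-bR}.$$

Take $R=\kappa\sqrt{\log(1/\varepsilon)}$ with $\kappa$ small. Both terms are then at most $C\exp(-c\sqrt{\log(1/\varepsilon)})$, and (17) completes the proof. ∎

## Appendix E. Proofs of Theorems 2 and 3

Take $(\gamma',f')=(\gamma^*,f^*)$, and put $u'=u[\gamma^*,f^*]$ and $\xi=u^*-u'$. Then $\xi(0)=\mathcal R_{ic}$, and $\partial_t\xi+A'\xi=b$ in the weak sense, where

$$\langle b,\varphi\rangle=\int_\Omega\mathcal R_{int}\,\varphi+\int_{\partial\Omega}D^*\mathcal R_{bc}\,\varphi .$$

**Proof of Theorem 2.** By (8) and the quadrature bound, $\xi$ is $O(\varepsilon)$ in $C([0,T];L^2)\cap L^2(0,T;H^1)$.

Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on $\overline\omega$. The function $\chi\xi$ satisfies the homogeneous Neumann condition, and its forcing $\chi\mathcal R_{int}+[A',\chi]\xi$ is $O(\varepsilon)$ in $L^2(Q)$. Since $t^{-7/8}$ is integrable, Duhamel's formula and (7) give

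$$\|\xi\|_X\le\int_0^T\|\xi(t)\|_{C(\overline\omega)}\,dt\le C\varepsilon .$$

The quadrature bound for the data gives $\|u^*-u\|_X\le\sqrt T\,(\mathcal E_z+\delta+C_q^{1/2}N^{-\beta/2})$. Thus $\|u-u'\|_X\le C\varepsilon$, and Theorem 1 applies. Replacing $\varepsilon$ by $C\varepsilon$ changes only its constants. Finally, $u^*-u=\xi+(u'-u)$ and $\varepsilon\le C\rho^{s+2}$. ∎

**Proof of Theorem 3.** The energy estimate (8) bounds $\xi$ by $C\varepsilon_1$. The function $t\partial_t\xi$ has zero initial value and forcing $\partial_t\xi+t\partial_tb$. A second use of (8) therefore gives $\|\partial_t\xi(t_0)\|\le C\varepsilon_1$.

By (12), $|\eta|\le C\varepsilon_1$. Applying (8) to the difference of the semigroups gives $\|e^{-tA'}-e^{-tA}\|\le C|\eta|$ on $[0,T]$. With $g=f^*-f$, it follows that

$$\|u^*-u-u[\gamma,g]\|_{C([0,T];L^2)}\le C\varepsilon_1. \tag{18}$$

In particular, $\|u[\gamma,g]\|_{L^2(Q_\omega)}\le C\varepsilon_1$. Subtracting the equations for $u^*$ and $u$ at time $t_0$ gives

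$$(I-e^{-t_0A})g=(e^{-t_0A'}-e^{-t_0A})f^*+\partial_t\xi(t_0)+A'(u^*-u)(t_0)+A_\eta u(t_0)-\mathcal R_{int}(t_0).$$

In the third term, $A'$ acts as a differential expression. Every term on the right is $O(\varepsilon_1)$ in $L^2(\Omega)$. By (18), it remains to prove that

$$\|g\|\le C\big(\|(I-e^{-t_0A})g\|+\|u[\gamma,g]\|_{L^2(Q_\omega)}\big)\qquad(g\in L^2(\Omega)).$$

If this fails, compactness of $e^{-t_0A}$ produces $g$ with $\|g\|=1$ and $u[\gamma,g]=0$ on $Q_\omega$. The lifting of $e^{-tA}g$ in Lemma A.2 then vanishes on $\omega\times(-1,1)$, and hence everywhere by (F2). Letting $t\to0$ gives $g=0$, a contradiction. ∎

## Appendix F. Proof of Theorem 4

Let $n$ be large. Suppose that $g$ is in the domain of $A_{\gamma_0}^k$, with $\|g\|\le Cn^{-s}$ and $\|\Delta^kg\|\le Cn^{2k-s}$. Then

$$\|\Delta^ke^{t\Delta}g\|\le C\min\{t^{-k}n^{-s},n^{2k-s}\}\le Ct^{s/2-k}.$$

So a fixed small multiple of $g$ is admissible.

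**Part (a).** Translate so that $K\setminus\overline\omega$ contains the ball $B_{2r}(0)$, with $r\le1$. Let $\chi\in C_c^\infty(B_{2r})$ equal $1$ on $B_r$. The function

$$G(x,t)=(1+2nt)^{-d/2}\exp\Big(\frac{-n|x|^2/2+inx_1-n^2t}{1+2nt}\Big)$$

solves the heat equation. We have $|G|+|\nabla G|\le Ce^{-cn}$ for $r\le|x|\le2r$ and $t\ge0$. Also $|G(\cdot,T)|\le e^{-cn}$.

Put $w=n^{d/4-s}\chi\operatorname{Re}G$ and $g=w(\cdot,0)$. Then $\|g\|\ge cn^{-s}$ and $\|g\|_{H^j}\le C_jn^{j-s}$. The function $w$ solves the Neumann heat equation up to a forcing that is uniformly $O(e^{-cn})$. The Neumann semigroup is a contraction on $L^\infty$, so $|e^{t\Delta}g-w|\le Ce^{-cn}$ on $\Omega\times[0,T]$.

Since $w=0$ on $Q_\omega$, the solution $u=u[\gamma_0,g]$ is $O(e^{-cn})$ there. Pairing the identity $-\Delta u(T)=g-e^{T\Delta}g$ with $g$ gives

$$cn^{-2s}\le\|u(T)\|_{L^2(K)}\|\Delta g\|\le Cn^{2-s}\|u(T)\|_{L^2(K)}.$$

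Take $n$ to be a large multiple of $\log(1/\varepsilon)$, and $f$ a small multiple of $g$.

**Part (b).** Use the points of the grid $n^{-1}(\mathbb Z+\frac12)^d$ that lie in $\omega$, with weights $n^{-d}$. They have resolution $h=2/n$. The eigenfunction $f=cn^{-s}\cos(\pi nx_1)$ vanishes at all of them, and

$$u=\frac{1-e^{-\pi^2n^2t}}{\pi^2n^2}\,f .$$

Both lower bounds follow, since $K$ contains a ball.

**Part (c).** Let $f$ be a real Neumann eigenfunction of $-\Delta$ with eigenvalue $\lambda>0$. It is analytic and nonconstant, so $\nabla f\ne0$ on some closed ball $B\subset(K\cap\Omega)\setminus\overline\omega$. For a small nonzero $\psi\in C_c^\infty(\operatorname{int}B)$, put

$$f'=f+\psi,\qquad V'=(\Delta\psi+\lambda\psi)\frac{\nabla f'}{|\nabla f'|^2}\ \text{ in }B,\qquad V'=0\ \text{ elsewhere}.$$

Then $-\Delta f'+V'\cdot\nabla f'=\lambda f'$ and $\partial_nf'=0$. The two solutions are $\lambda^{-1}(1-e^{-\lambda t})f$ and $\lambda^{-1}(1-e^{-\lambda t})f'$, which agree on $Q_\omega$. Both sources are eigenfunctions of their operators, so (3) holds after multiplying them by the same small constant. ∎
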